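# A mobility edge inside the Lifshitz tail of random regular graphs with on-site disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The top of the spectrum of a sparse noise matrix can show a structural outlier and localised eigenvectors. We prove that one exponent governs both for random regular graphs of fixed degree with i.i.d. diagonal disorder, whose density is supported on an interval and bounded above and below there. The exponent $s_*\in(0,2)$ comes from the cavity recursion at the bulk edge, and the outlier exists exactly when $s_*>1$. In that case the eigenvectors undergo a sharp transition at rank $N^{1/s_*}$. For $\beta<1/s_*$, almost all of the leading $N^\beta$ eigenvectors live on $N^{o(1)}$ vertices. For $1/s_*<\beta<1$, almost all are extended but non-ergodic: their participation numbers lie between a positive power of $N$ and $N^{\beta+o(1)}$. If $s_*<1$, almost all are localised for every $\beta<1$. The transition takes place in a vanishing energy window, so it is invisible on the infinite tree.

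## I. Introduction

Spectral methods extract information from the leading eigenvectors of a large matrix, and the leading eigenvectors of the noise determine how they fail. Adomaityte, Sicuro and Vivo [1] analysed PCA for $J+\frac{\theta}{N}xx^{\intercal}$, with noise $J$ supported on a bounded-degree random graph. Two features of such noise compete with the signal. One is a structural outlier, which they locate through recursive distributional equations. The other is localisation of the top eigenvector, which they observe for one choice of weights and leave open.

How far down the spectrum are the noise eigenvectors localised, and does the answer have anything to do with the outlier?

We answer both questions for the noise matrix of their random regular setup, with the inhomogeneity placed on the diagonal. This is the Anderson model. The outlier is controlled by the *first* moment of the factors that transmit the cavity bias field along a path. We show that localisation is controlled by the order $s_*$ at which these moments become marginal at the bulk edge.

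The heuristic picture is as follows. The leading $M$ eigenvectors come from rare regions of small disorder, called wells, whose levels have spacing about $1/M$. Two typical wells are coupled with amplitude $N^{-1/s_*}$. They should therefore hybridise once $M\gg N^{1/s_*}$. The appendices prove both sides of this prediction, without using replicas.

### A. Related works

Biroli, Semerjian and Tarzia [2] described the isolated eigenvalue and the Lifshitz tail of this model. Rigorous tail bounds on the tree are in [3], and recent cavity studies of the edge include [4, 5]. Aizenman and Warzel [6] discovered that, on the infinite tree at weak bounded disorder, absolutely continuous spectrum reaches the band edge. Their resonance criterion, evaluated at the edge, corresponds to $s_*>1$. We show that the finite graph nevertheless has a mobility edge in this regime, and we locate it.

On finite regular graphs, quantum ergodicity [7] and the mobility edge of Liu and Lopatto [8] concern energies independent of $N$. Edge localisation for Erdős–Rényi graphs [9] is driven by vertices of diverging degree. A non-ergodic extended phase on random regular graphs was proposed in [10] and contested in [11], again at fixed energy. Such phases are known in Rosenzweig–Porter models [12], whose Lévy version [13] is the natural caricature of our wells. To our knowledge, neither the threshold $N^{1/s_*}$ nor the existence of non-ergodic extended eigenvectors in this model has been proved before.

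We use the fractional moment method [14], the role of resonances identified in [6], and a removal of rare regions in the spirit of [15]. The exponent $s_*$ plays the part of the Malthusian parameter in first-passage percolation on random graphs [16].

### B. Outline

Section II defines the model and the exponent. Section III states the results, Section IV treats weak and strong disorder, and Section V concludes. All proofs are in the appendices.

## II. The model

Fix $K\ge2$ and $d=K+1$. Let $A$ be the adjacency matrix of a uniform simple $d$-regular graph on $N$ vertices. Let $V_x$ be i.i.d. variables in $[0,w]$, independent of the graph, with a density bounded above and below by positive constants on $[0,w]$. The noise matrix is
$$J=A-\operatorname{diag}(V).$$
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\psi_j$. The bulk edge is $\lambda_{\rm b}=2\sqrt K$. The participation number of $\psi_j$ is $P_j=(\sum_x\psi_j(x)^4)^{-1}$.

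### A. The transmission exponent

On the infinite tree, let $g_{x\to y}$ be the $(y,y)$ entry of $(\lambda_{\rm b}-J)^{-1}$ on the subtree beyond the directed edge $x\to y$, defined as the increasing limit of finite truncations. The variables $\omega=1/g$ solve the first of the equations
$$\omega\overset{d}{=}\lambda_{\rm b}+V-\sum_{i=1}^K\frac1{\omega_i},\qquad h\overset{d}{=}\sum_{i=1}^K\frac{h_i}{\omega_i}.$$
These are the recursions of [1] at $\theta=0$, with an on-site term added. The second transmits $h$ along a non-backtracking path $\pi=(x_0,\dots,x_\ell)$ with the factor
$$\Gamma(\pi)=\prod_{i=1}^{\ell}g_{x_{i-1}\to x_i}.$$
For $s>0$, define
$$\varphi(s)=\lim_{\ell\to\infty}\frac1\ell\log\big(K^\ell\,\mathbb E\,\Gamma(\pi)^s\big).$$
The limit exists by Appendix B. Monotonicity in the potential gives
$$g_w\le g_{x\to y}\le\frac1{\sqrt K+V_y},\qquad g_w=\frac{\lambda_{\rm b}+w-\sqrt{(\lambda_{\rm b}+w)^2-4K}}{2K}.\tag{1}$$
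Hence $\varphi$ is convex and strictly decreasing, with $\varphi(0+)>0>\varphi(2)$. Let $s_*\in(0,2)$ be its zero, and put
$$\beta_*=\min(1,1/s_*).$$

## III. Main results

**Result III.1 (Mobility edge).** *Assume $s_*\ne1$. Fix $\beta\in(0,1)$ and $\eta>0$, and let $M=\lfloor N^\beta\rfloor$. The following hold with probability tending to one.*

1. *If $\beta<\beta_*$, all but at most $N^{2\beta-\beta_*+\eta}$ of the vectors $\psi_2,\dots,\psi_M$ have $\ell^2$ mass $1-o(1)$ on a set of at most $N^\eta$ vertices.*
2. *If $\beta>\beta_*$, all but at most $MN^{-a}$ of them satisfy $\|\psi_j\|_\infty\le N^{-a}$. Here $a>0$ depends only on $\beta$, $K$ and the law of $V$.*
3. *For all $2\le j\le M$, we have $P_j\le N^{\beta+\eta}$ and $|\lambda_j-\lambda_{\rm b}|\le C(\log\log N)^{-2}$.*

**Result III.2 (Structural outlier).** *If $s_*>1$, then $\lambda_1\ge\lambda_{\rm b}+c$ with probability tending to one, for some $c>0$. If $s_*\le1$, then $\lambda_1\le\lambda_{\rm b}+o(1)$ in probability.*

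The second result puts the isolated eigenvalue of [2] in the form that we need. Together the two results show that, for $s_*\neq1$, there is a mobility edge at a rank exponent $\beta<1$ exactly when there is a structural outlier.

*Remark III.1 (Exceptional eigenvectors).* For small $\eta$, the exceptions in part 1 are a vanishing fraction of $M$. If $\beta<\beta_*/2$ there are none.

*Remark III.2 (Non-ergodic states).* For $\beta_*<\beta<1$, parts 2 and 3 give $N^{2a}\le P_j\le N^{\beta+o(1)}$ for almost all $j\le M$.

## IV. Special cases

### A. Weak disorder

If $w<(\sqrt K-1)^2$, then $Kg_w>1$, and (1) gives
$$\frac12<\beta_*\le\frac{\log(1/g_w)}{\log K}<1.$$
Both phases therefore occur for every degree, and $\beta_*\to1/2$ as $w\to0$. Arbitrarily weak fixed disorder localises almost all of the leading $\sqrt N$ eigenvectors.

### B. Strong disorder

If $K\,\mathbb E(\sqrt K+V)^{-1}<1$, then $s_*<1$. For uniform disorder this condition reads $K\log(1+w/\sqrt K)<w$. There is then no outlier, and part 1 applies to every $\beta<1$.

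## V. Conclusions and Outlook

The linear recursion that locates the structural outlier also determines how many leading eigenvectors are localised.

We have not treated $s_*=1$, $\beta=\beta_*$, the spiked matrix, or the bond disorder and fluctuating degrees of [1]. Our results do not decide whether a non-ergodic phase exists at fixed energy. For $\beta>\beta_*$, the analogy with [13] suggests that typically $\log P_j/\log N\to\beta-(1-\beta)/(s_*-1)$. This remains a conjecture.

## Appendix A: Conventions and tools

Positive constants $c,C$ may change from line to line. Put
$$m=\log\log N,\qquad R=\lfloor m^{-10}\log N\rfloor,\qquad \epsilon=e^{-m^2}.$$
Both $d^R$ and $\epsilon^{-R}$ are $N^{o(1)}$. Write $J_X$ for the restriction of $J$ to $X$, $G_X(E)=(E-J_X)^{-1}$, and $G$ for the full resolvent. The ball of radius $r$ about $x$ is $B_r(x)$. Potentials and vertex sets are lifted to the universal cover without change of notation, and path weights $\Gamma$ are computed there.

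With probability tending to one, the graph has the following properties.

* **(G1)** $\lambda_2(A)\le\lambda_{\rm b}+m^{-2}$, by [17, Eq. (2)].
* **(G2)** Every ball of radius $c_0\log N$ contains at most one cycle, where $c_0=1/(5\log K)$, by [17, Lemma 9].
* **(G3)** The set $\mathcal W_0=\{x:B_R(x)\text{ is not a tree}\}$ has $N^{o(1)}$ elements, by a first moment count of cycles.

We fix such a graph, also satisfying one condition added in Lemma B.1, and take probabilities over $V$. An event is *overwhelming* if it fails with probability at most $N^{-D}$. The constant $D$ is fixed as large as needed, and other constants may depend on it.

We use three standard tools, all found in [14].

* **(T1) Combes–Thomas bound.** If $E$ is at distance at least $\delta\in(0,1]$ from the spectrum of $J_X$, then $\|1_YG_X(E)1_{Y'}\|\le2\delta^{-1}e^{-c\delta\operatorname{dist}(Y,Y')}$.
* **(T2) Fractional moments.** Let $0<\sigma<1$. If $V_x,V_y$ are independent with densities at most $\varkappa\ge1$ on $[0,w]$, averaging over them gives $\mathbb E|G(x,y;E)|^\sigma\le C_\sigma\varkappa^2$. This is uniform in $E$ and the other potentials, and includes $x=y$.
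* **(T3) Kolmogorov's inequality.** If a rational function $f$ maps the upper half-plane into itself, the mean of $|f|^{1/2}$ over an interval of centre $E$ and length $\delta$ is at most $C|f(E+i\delta)|^{1/2}$.

The last fact holds because $\operatorname{Re}\sqrt{-if}$ is positive, harmonic and comparable to $|f|^{1/2}$. By polarisation, for $|I|\le1$,
$$\int_I|\langle f,G(E)f'\rangle|^{1/2}\,dE\le C(\|f\|\,\|f'\|)^{1/2}.\tag{A1}$$

## Appendix B: Path weights

### 1. Independent blocks

Let $g^{(n)}$ be $g$ computed on the first $n$ generations of its subtree. Expand in walks, with weight $(\lambda_{\rm b}+V_x)^{-1}$ for each visit to $x$. The difference $g-g^{(n)}$ is nonnegative and decreasing in $V$. At $V=0$ it equals $K^{-1/2}/(n+1)$. Thus
$$g^{(n)}\le g\le(1+C/n)g^{(n)}.\tag{B1}$$
In particular, among bounded nonnegative potentials, $g$ changes by a uniform factor $1+o(1)$ if the potential changes by $o(1)$ everywhere, or arbitrarily at diverging distance.

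The *block* of a path $(x_0,\dots,x_L)$ consists of the first $L$ generations beyond $x_0\to x_1$. The weight $\gamma=\prod_i g^{(L-i+1)}_{x_{i-1}\to x_i}$ depends only on this block, and $\gamma\le\Gamma\le L^C\gamma$ for $L\ge2$.

Cutting a path in the tree into pieces of length $L$ produces disjoint blocks. With $\mu_L(s)=K^L\mathbb E\gamma^s$, independence shows that the limit $\varphi$ exists and that
$$\log\mu_L(s)=L\varphi(s)+O(\log L).$$

### 2. Proof of Result III.2

The matrix $J+w$ has nonnegative entries. On the tree put $a_n=\mathbb E\sum_y(J+w)^n(o,y)$. For $\lambda>\lambda_{\rm b}$,
$$\sum_n a_n(\lambda+w)^{-n-1}=\mathbb E\sum_yG(o,y;\lambda).$$
Raising the energy from $\lambda_{\rm b}$ to $\lambda$ multiplies each $g$ by a factor at most $1-c_\lambda$. By (B1), this factor tends uniformly to one as $\lambda\downarrow\lambda_{\rm b}$. So the series diverges for some $\lambda>\lambda_{\rm b}$ exactly when $\varphi(1)>0$. That is, $\limsup a_n^{1/n}>\lambda_{\rm b}+w$ exactly when $s_*>1$.

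For fixed $n$, (G3) and the bounded differences inequality give, overwhelmingly,
$$N^{-1}\langle\mathbf 1,(J+w)^n\mathbf 1\rangle=a_n+o(1).$$
The left side is at most $(\lambda_1+w)^n$, which proves the first claim. Deleting any $o(N)$ vertices changes it by $o(1)$, so **the outlier survives any such deletion**.

Conversely, suppose $\lambda_1\ge\lambda_{\rm b}+\delta$. Since $V\ge0$, (G1) forces $\langle\psi_1,\mathbf1\rangle^2\ge c\delta N$. The left side is then at least $c\delta(\lambda_{\rm b}+w+\delta)^n$ for even $n$. If $s_*\le1$, this is impossible for large fixed $n$. ∎

### 3. Growth and multiplicity

A path is *clean* if it is non-backtracking and avoids $\mathcal W_0$.

**Lemma B.1.** *For fixed $s$, the following are overwhelming, simultaneously for all starting points and lengths.*

*(a) If $s>s_*$, the sum of $\Gamma^s$ over all clean paths from a given vertex is $O(\log N)$.*

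*(b) Let $s<s_*$. If all non-backtracking paths of length $\ell$ with a given first edge are clean, their sum of $\Gamma^s$ is at least $e^{-Cm}$.*

*(c) If $s>s_*$, any two vertices are joined by at most $N^{o(1)}$ clean paths with $\Gamma\ge N^{-1/s}$.*

*Proof.* A sum $Z$ of independent variables in $[0,b]$ overwhelmingly satisfies
$$\tfrac12\mathbb EZ-Cb\log N\le Z\le2\mathbb EZ+Cb\log N.$$
For lengths up to $R$, the blocks are disjoint, so we can apply this one generation of blocks at a time.

(a) Choose $L$ so that $L^{Cs}\mu_L(s)$ and $(L^CK^{-L/2})^s$ are at most $1/4$. Let $Z_n$ be the sum of $\prod(L^C\gamma)^s$ over paths of $n$ blocks. Then $Z_{n+1}\le Z_n/2+C4^{-n}\log N$. Paths of length $\ell\le R$ therefore contribute at most $Ce^{-c\ell}\log N$. At $\ell=R$ this is below $1/2$, and concatenation proves (a).

(b) Choose $L$ with $\mu_L(s)\ge6$. First take $O(m)$ steps, at a cost $e^{-Cm}$, to obtain a large multiple of $\log N$ starting edges. The sums $Z_n$ of $\prod\gamma^s$ from these edges satisfy $Z_{n+1}\ge3Z_n-C\log N\ge2Z_n$. This gives the lower bound $e^{c\ell-Cm}$ for $\ell\le R$. It exceeds one at $\ell=R$, and we concatenate again.

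(c) Call a path *heavy* if $\Gamma\ge N^{-1/s}$. Heavy paths have length $O(\log N)$, and their subpaths are heavy.

Build the union of the heavy clean paths from $u$ to $y$, starting from $\{u,y\}$. Choose a path with a missing edge, and follow it from its first missing edge until it meets the existing graph or itself. Each piece so added, an *ear*, is heavy and has one more new edge than new vertices.

Fix $k$ and work in the configuration model. The expected number of choices of $u,y$ and $k$ successive ears of lengths $\ell_i=O(\log N)$, heavy or not, is at most $N^{2-k+o(1)}K^{\sum\ell_i}$.

Given one such choice, expose its $L$-neighbourhood. This takes $O(\log N)$ pairings, each of which meets an old vertex with probability $O(\log N/N)$. The expected number of choices is polynomial in $N$. We may thus discard, at an arbitrarily small polynomial cost, choices with more than a large constant number of collisions.

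In the remaining choices, only $O(1)$ blocks lie within distance $2L$ of a collision or of the end of an ear. The other blocks are embedded and disjoint. Take $s'\in(s_*,s)$ and $L$ with $L^{Cs'}\mu_L(s')\le1$. By Markov's inequality over $V$, all $k$ ears are heavy with probability at most $CN^{ks'/s}K^{-\sum\ell_i}$.

Summing over lengths gives $N^{2-k(1-s'/s)+o(1)}$, which is at most $N^{-D-2}$ for large $k$. Conditioning on simplicity costs a constant factor. Hence, for a set of graphs of probability $1-o(1)$, every such union overwhelmingly has $O(\log N)$ vertices. This is our extra condition on the graph.

A clean path is determined by its length, its endpoint and its positions at multiples of $R$. The number of paths is therefore at most $(C\log N)^{Cm^{10}}=N^{o(1)}$. ∎

## Appendix C: Wells and background

### 1. Flat regions

Call $x$ *flat* if $V_x\le v_0$, where $v_0$ is a small constant. Put $\rho=\lfloor\sqrt m\rfloor$ and
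$$U=\{x:B_\rho(x)\text{ contains at least }K^\rho/4\text{ flat vertices}\}.$$
Let $U^+$ be the $m^4$-neighbourhood of $U$. Since $|B_\rho|\le3K^\rho$, small $v_0$ ensures $\mathbb P(x\in U)\le e^{-K^\rho}$.

**Lemma C.1.** *The following are overwhelming.*

*(a) Connected flat sets have fewer than $c_0\log N$ vertices. Each component of $U^+$ has diameter less than $R$ and contains at most $\log^2N$ points of $U$. A clean path of length $O(\log N)$ makes $o(\log N)$ visits to $U^+$.*

*(b) Let $X$ be finite and disjoint from $U$. Above $\lambda_{\rm b}-c/m$, the matrix $J_X$ has no eigenvalue if $X$ lies in the cover, and at most one if $X$ lies in the graph.*

*(c) Let $X$ be a finite set in the graph or the cover. Let $\psi$ be a unit eigenvector of $J_X$ whose eigenvalue $\lambda$ is at distance at least $c/(2m)$ from the spectrum of $J_{X\setminus U}$. Then $\|1_U\psi\|\ge c'/m$, and some component $Y$ of $X\cap U^+$ has $\lambda_{\max}(J_Y)\ge\lambda-\epsilon$.*

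*Proof.* (a) There are at most $N(ed)^n$ connected sets of size $n$. This gives the first claim for small $v_0$.

Call points *separated* if their mutual distances exceed $2\rho$. Their memberships in $U$ are independent. Put $k_0=\lceil m^{-20}\log N\rceil$. The probability that a connected set of size at most $C\log N$ has $k_0$ separated points of $U$ within distance $m^4$ is at most
$$N^{O(1)}\big(Cd^{m^4}e^{-K^\rho}\log N\big)^{k_0}.$$
This is smaller than any power of $N$, because $K^\rho$ exceeds every power of $m$.

In a component of $U^+$, a maximal separated subset of $U$ is linked by steps of length at most $3m^4$. It thus has fewer than $k_0$ points, which gives both claims about components.

A stretch of $R/2$ steps of a clean path is a geodesic in a tree, so it makes $O(m^4)$ visits within distance $2m^4$ of any one point. The whole path thus makes $O(k_0m^4m^{10})=o(\log N)$ visits to $U^+$.

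(b) Let $S$ be the set of flat vertices outside $U$. By (a) and (G2), each component of $S$ has at most one cycle. Orient each tree component towards a leaf. In the other components, orient the cycle cyclically and all remaining edges towards it. Out-degrees are at most one and in-degrees at most $K$.

Thus $A_S=\sqrt K(B+B^{\intercal})$ with $\|B\|\le1$. Each vertex has fewer than $K^\rho/4$ predecessors at $\rho$ steps, so $\|B^\rho\|\le1/2$. For a unit vector $f$,
$$\frac1{4\rho^2}\le\frac{\|f-B^\rho f\|^2}{\rho^2}\le\|f-Bf\|^2\le\frac{\lambda_{\rm b}-\langle f,A_Sf\rangle}{\sqrt K}.$$
So $A_S\le\lambda_{\rm b}-c/m$. Lifting Perron vectors gives the same bound on the cover.

Let $\mathcal Q$ be the quadratic form of $\lambda_{\rm b}+m^{-2}-A$, with $\frac dN\mathbf 1\mathbf 1^{\intercal}$ added when we work on the graph. It is bounded and, by (G1), nonnegative. Hence $\mathcal Q(1_Sf)\le2\mathcal Q(f)+C\|1_{S^c}f\|^2$. If $f$ vanishes on $U$, then
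$$\mathcal Q(f)+\langle f,Vf\rangle\ge\mathcal Q(f)+v_0\|1_{S^c}f\|^2\ge c\|f\|^2/m .$$
This proves (b).

(c) On $X\setminus U$ we have $\psi=G_{X\setminus U}(\lambda)A1_U\psi$. This gives the first claim. By (T1), the part of $\psi$ outside $U^+$ has norm at most $Cme^{-cm^3}=o(\epsilon)$. Now use $1_{U^+}\psi$ as a test vector. ∎

### 2. The energy window

For $x\notin\mathcal W_0$, let $\Lambda(x)=\lambda_{\max}(J_{B_R(x)})$ and $q(E)=\mathbb P(\Lambda(x)\ge E)$. Define
$$E_M=\sup\{E:q(E)\ge d^{5R}M/N\},\qquad I=[E_M,\lambda_{\rm b}+m^{-2}].$$

**Lemma C.2.** *We have $\lambda_{\rm b}-C/m^2\le E_M\le\lambda_{\rm b}$ and $q(E_M-4\epsilon)\le N^{o(1)}M/N$. With probability tending to one, $\lambda_2,\dots,\lambda_M\in I$.*

*Proof.* Let $n=\lfloor m/(2\log d)\rfloor$. With probability $N^{-o(1)}$, all potentials in $B_n(x)$ are below $m^{-2}$. In that case $\Lambda(x)\ge\lambda_{\rm b}\cos(\pi/(n+2))-m^{-2}$. Also $\Lambda(x)\le\lambda_{\rm b}$ always. This proves the bounds on $E_M$.

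The graph contains at least $Nd^{-3R}$ disjoint, non-adjacent tree balls of radius $R$. By independence, with high probability at least $M$ of them have $\Lambda\ge E_M$. The min-max principle and (G1) give the last claim.

Now suppose $\Lambda(x)\ge E_M-4\epsilon$ and Lemma C.1 holds. Some component $Y$ of $B_R(x)\cap U^+$ has top eigenvalue at least $E_M-5\epsilon$. Let $f$ be its positive unit eigenvector. By parts (a) and (c), $f(u)\ge c/(m\log N)$ for some $u\in U\cap Y$.

Within $Cm$ steps of $u$, the set $Y$ has more than $c_0\log N$ vertices, so one of them, $y$, is not flat. The eigenvalue equation bounds ratios of neighbouring values of $f$. Hence $f(y)\ge e^{-Cm}$.

Replacing $V_y$ by any value below $v_0/2$ raises the Rayleigh quotient by more than $6\epsilon$. Summing over the possible $y$, and using the independence of $V_y$, gives
$$q(E_M-4\epsilon)\le N^{-D}+C|B_R(x)|\,q(E_M+\epsilon).\qquad∎$$

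Partition $[0,w]$ into equal cells of length between $\epsilon/2$ and $\epsilon$, and let $\hat V$ be $V$ rounded down. Given $\hat V$, the potentials are independent with densities at most $C/\epsilon$.

Let $\mathcal W_1$ be the set of $x\notin\mathcal W_0$ for which $\Lambda(x)$, computed with $\hat V$, is at least $E_M-3\epsilon$. The vertices of $\mathcal W=\mathcal W_0\cup\mathcal W_1$ are the *wells*. For $x\notin\mathcal W_0$, the event $x\in\mathcal W_1$ depends only on $\hat V$ in $B_R(x)$, and has probability
$$p=N^{o(1)}M/N .$$

### 3. The resolvent between wells

Fix $s\in(s_*,2)$, with $s<1$ if $s_*<1$, and put $\alpha=\min(1,1/s)$.

For $u\notin\mathcal W$ and $N^{-1/s}\le t\le1$, let $T$ be the subtree of the cover formed by the paths from $u$ that avoid wells and have $\Gamma\ge t$. Let $\phi_u$ be the vector on the graph obtained by summing $G_T(u,\cdot\,;E)$ over lifts. Then
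$$(E-J_{\mathcal W^c})\phi_u=e_u-b_u.\tag{C1}$$
Here $b_u$ is obtained by giving each non-well outer neighbour of $T$ the value of $G_T(u,\cdot)$ at its parent, and summing over lifts.

**Lemma C.3.** *Overwhelmingly, for all $u,t$ and all $E\in[E_M-\epsilon,\lambda_{\rm b}+m^{-2}]$, we have $J_T\le E_M-2\epsilon$, the vectors $\phi_u,b_u$ are nonnegative, and*
$$\|\phi_u\|_1\le N^{o(1)}\max(1,t^{1-s}),\qquad\|b_u\|_1\le N^{o(1)}t^{1-s},\qquad\|b_u\|_2\le N^{o(1)}t^{1-s/2}.$$

*Proof.* A connected subset of $U^+\setminus\mathcal W$, in the graph or the cover, lies in the tree ball $B_R(x)$ of a non-well $x$. Its top eigenvalue is therefore below $E_M-3\epsilon$. Lemma C.1(b,c) gives $J_T\le E_M-2\epsilon$. In particular $G_T$ has positive entries.

For a path $\pi=(u,x_1,\dots,x_\ell)$ in $T$,
$$G_T(u,x_\ell)=G_T(u,u)\prod_iG_{T_i}(x_i,x_i),$$
where $T_i$ is the subtree of $T$ rooted at $x_i$. The first factor is at most $1/\epsilon$. Each of the others is at most $E+w$, because the Schur complement at its parent is positive.

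If $x_i\notin U^+$, then (T1), Lemma C.1(b) and the Schur formula give
$$G_{T_i}(x_i,x_i;E)\le G_{T_i\setminus U}(x_i,x_i;E)+Cm^2e^{-cm^3}/\epsilon\le(1+C/m)\,g_{x_{i-1}\to x_i}.$$
The last step uses that $|E-\lambda_{\rm b}|\le C/m^2$, while the spectral gap is $c/m$.

By Lemma C.1(a), we conclude that $G_T(u,x_\ell)\le N^{o(1)}\Gamma(\pi)$. Lemma B.1(a) now bounds $\|\phi_u\|_1$ and gives $|T|\le N^{o(1)}t^{-s}$. Each contribution to $b_u$ is at most $N^{o(1)}t$, which bounds $\|b_u\|_1$. By Lemma B.1(c), $\|b_u\|_\infty\le N^{o(1)}t$. Interpolation bounds $\|b_u\|_2$. ∎

Write $G^0=G_{\mathcal W^c}$, extended by zero. For $f$ on $\mathcal W$, let $H(E)f$ equal $f$ on $\mathcal W$ and $G^0(E)Af$ elsewhere. Whenever the resolvents exist,
$$\psi_j=H(\lambda_j)\,\psi_j|_{\mathcal W},\qquad G(x,y)=G^0(x,y)+\sum_{u\in\mathcal W}H(x,u)G(u,y).\tag{C2}$$

**Lemma C.4.** *Overwhelmingly, the following hold for every $E\in I$. The operator norms of $G^0$ and $H$ are at most $N^{o(1)}$. Their columns have $\ell^1$ norm at most $N^{1-\alpha+o(1)}$. For $\ell\le\log_KN$, the part of any row or column at distance more than $\ell$ from its index has $\ell^2$ norm at most $N^{o(1)}e^{-c\ell}$.*

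*Proof.* It suffices to treat $G^0$. First take $t=N^{-1/s}$.

If $s_*<1$, then $\|b_u\|_1\le1/2$ for all $u$. A Neumann series in (C1) gives $\|G^0\|_{1\to1}\le N^{o(1)}$. By symmetry, the same bound holds on $\ell^2$.

If $s_*>1$, bounded differences give $|\mathcal W\cup U|=o(N)$ overwhelmingly. By Appendix B.2 and Lemma C.1(b), $J_{\mathcal W^c\setminus U}$ has one eigenvalue above $\lambda_{\rm b}+c$ and all others below $\lambda_{\rm b}-c/m$. By Lemma C.1(c) and the first paragraph of the preceding proof, $J_{\mathcal W^c}$ has no eigenvalue in $(E_M-2\epsilon,\lambda_{\rm b}+c/2]$. Thus $\|G^0\|\le1/\epsilon$. Since $G^0e_u=\phi_u+G^0b_u$,
$$\|G^0e_u\|_1\le\|\phi_u\|_1+\sqrt N\,\|b_u\|_2/\epsilon\le N^{1-1/s+o(1)}.$$

For the decay, in either case take $t=K^{-\ell/2}$. Then $\phi_u$ is supported in $B_\ell(u)$, and $\|G^0b_u\|_2\le N^{o(1)}t^{1-s/2}$. ∎

Part 3 of Result III.1 follows. Lemma C.2 locates the eigenvalues. By (C2), $\|1_{\mathcal W}\psi_j\|\ge N^{-o(1)}$. Since $|\mathcal W|\le MN^{o(1)}$ with high probability, Cauchy–Schwarz bounds $P_j$.

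## Appendix D: Localisation

Let $\beta<\beta_*$. Choose $s$ and $\sigma<1$ so that $\sigma\alpha>\max(\beta,\beta_*-\eta/3)$.

**Resampling a well.** Let $G'$ be the resolvent after the potential in $B_R(u)$ is resampled independently. The resolvent identity gives
$$|G(u,y)|^\sigma\le C\sum_{v\in B_R(u)}(1+|G(u,v)|^\sigma)|G'(v,y)|^\sigma .$$
Condition on $\hat V$ and on the potential defining $G'$, and apply (T2). The event $u\in\mathcal W_1$ is independent of that potential. So, for any event $\mathcal E$ depending on $\hat V$ outside $B_R(u)$,
$$\mathbb E\big[1_{\mathcal E}1_{u\in\mathcal W_1}|G(u,y)|^\sigma\big]\le pN^{o(1)}\sum_{v\in B_R(u)}\mathbb E\big[1_{\mathcal E}|G(v,y)|^\sigma\big].\tag{D1}$$

**A closed inequality.** For $E\in I$, let $\Theta=N^{-2}\sum_{x,y}\mathbb E|G(x,y;E)|^\sigma$, which is finite by (T2). By (C2), Lemma C.4 and Hölder's inequality, overwhelmingly
$$\frac1N\sum_x|G(x,y)|^\sigma\le N^{-\sigma\alpha+o(1)}\Big(1+\sum_{u\in\mathcal W}|G(u,y)|^\sigma\Big).$$
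For large $D$, the complementary event contributes at most $1/N$ to $\Theta$, by Hölder's inequality and (T2) with a larger exponent. Use (T2) on $\mathcal W_0$ and (D1) on $\mathcal W_1$. This gives
$$\Theta\le N^{-\sigma\alpha+o(1)}(1+M\Theta).$$
As $\beta<\sigma\alpha$, we obtain $\Theta\le N^{-\sigma\alpha+o(1)}$, uniformly on $I$.

**From resolvents to eigenvectors.** We use rank-one averaging as in [14]. Fix every potential except $V_x$. Then $G(x,x;E)=1/(V_x-v(E))$ for some $v(E)$, and $\chi(E)=G(x,y;E)/G(x,x;E)$ does not depend on $V_x$.

Almost every $E$ is an eigenvalue precisely when $V_x=v(E)$. Its eigenvector then satisfies $\psi(y)/\psi(x)=\chi(E)$, and $dE/dV_x=-\psi(x)^2$. If $v(E)\in[0,w]$, then $|\chi(E)|\le w|G(x,y;E)|$ for every $V_x\in[0,w]$. Also $\psi(x)^2\psi(y)^2\le\psi(x)^2|\chi|^\sigma$. Changing variables from $V_x$ to $E$ gives
$$\mathbb E\Big[\sum_{\lambda_j\in I}\psi_j(x)^2\psi_j(y)^2\,\Big|\,\hat V\Big]\le\frac C\epsilon\int_I\mathbb E\big[|G(x,y;E)|^\sigma\,\big|\,\hat V\big]\,dE .$$

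Let $X_j$ be the sum of $\psi_j(x)^2\psi_j(y)^2$ over $x,y\in\mathcal W_1$ at distance more than $2R$. Two applications of (D1) give
$$\mathbb E\sum_{\lambda_j\in I}X_j\le M^2N^{-\sigma\alpha+o(1)} .$$
So, with high probability, $X_j\le N^{-\eta/3}$ with at most $N^{2\beta-\beta_*+\eta}$ exceptions.

For such $j$, either the mass of $\psi_j$ on $\mathcal W_1$ is at most $N^{-\eta/6}$, or its mass on $\mathcal W_1\setminus B_{2R}(x)$ is at most $N^{-\eta/6}$ for some $x$. By (G3), $\psi_j|_{\mathcal W}$ is therefore within $N^{-\eta/12}$ of a vector supported on $N^{o(1)}$ vertices. Apply (C2) and Lemma C.4, with $\ell$ a small multiple of $\log N$. This proves part 1 of Result III.1. ∎

## Appendix E: Delocalisation

Let $s_*>1$ and $\beta>\beta_*$. Let $F_{xy}(E)$ be the inverse of the $2\times2$ block of $G(E)$ on $\{x,y\}$. By the Schur formula, $F_{xy}-\operatorname{diag}(V_x,V_y)$ does not depend on $V_x,V_y$. Its off-diagonal entry $\tau_{xy}(E)$ is the tunnelling amplitude.

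### 1. Most pairs of wells are coupled

**Proposition E.1.** *There is a constant $C_1$ with the following property. For every small $\xi>0$ there is $c_1>0$ such that, with $r=\lfloor\xi\log N\rfloor$,*
$$\sum_{\operatorname{dist}(x,y)>5r}\int_I\mathbb P\big(x,y\in\mathcal W_1,\ |\tau_{xy}(E)|\le N^{-\beta_*-C_1\xi}\big)\,dE\le M^2N^{-c_1}.$$

*Proof.* Put $\ell_0=\lfloor\kappa r\rfloor$, where $\kappa$ is a small constant independent of $\xi$. Call a vertex *remote* if its distance from $\mathcal W$ exceeds $r+1$.

Say that $x$ *reaches* $y$ if there are remote vertices $u_1,\dots,u_k$ with these properties:

* $\operatorname{dist}(x,u_1)\le2r$ and $\operatorname{dist}(u_k,y)\le2r$;
* consecutive vertices are joined by non-backtracking paths $\pi_i$ of length $\ell_0$;
* $\prod_i\Gamma(\pi_i)\ge N^{-\beta_*}$, with weights computed from $\hat V$.

The last condition bounds $k$ by a constant $k_\xi$.

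*Step 1: overwhelmingly, every $x$ reaches all but $Ne^{-cr}$ vertices.*

For small $\xi$ we have $d^{4r}p\le N^{-c}$. A union bound shows that each ball of radius $3r$ has only boundedly many points of $\mathcal W_1$ at mutual distances above $2R$. By (G2), a vertex has $O(r)$ lifts in a ball of the cover of that radius. With (G3), such a ball contains $N^{o(1)}$ wells. Choose $n=o(\log N)$ so that $K^n$ exceeds this number.

From any vertex $u$ of the cover we can therefore move $n$ steps forward, to a vertex whose subtree has no well within distance $3r$ of $u$. Its descendants at distance $r+n+2$ from $u$ are remote. Taking $u=x$ gives $u_1$. If $u$ is itself remote, so are these descendants at distance $\ell_0\ge2n$ from $u$.

Fix $s_1<s_*<s_2$. By Lemma B.1(b), the sum of $\Gamma^{s_1}$ over these continuations of length $\ell_0$ is at least $N^{-o(1)}$. Iterate from $u_1$, and stop a path once its weight falls below $t=N^{-1/s_2}g_w^{-\ell_0}$.

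The stopped paths are clean, have weight at least $N^{-1/s_2}$, and have total $\Gamma^{s_1}$ at least $N^{-o(1)}$. By Lemma B.1(c), their endpoints form a set $S$ with
$$|S|\ge t^{-s_1}N^{-o(1)}\ge Ng_w^{3\ell_0},$$
provided $s_1,s_2$ are close enough. Rounding $V$ down only increases their weights.

Let $S'$ be the set of vertices at distance more than $2r$ from $S$. The spectral gap (G1), applied to $2r$ steps of the lazy walk, gives $|S||S'|\le N^2e^{-cr}$. For small $\kappa$, Step 1 follows.

*Step 2: the target may be a well.*

Let $\operatorname{dist}(x,y)>5r$, and let $V^y$ be $V$ resampled on $B_R(y)$. It has the law of $V$ and is independent of $\{y\in\mathcal W_1\}$. By Step 1, the expected number of pairs $x,y\in\mathcal W_1$ such that $x$ does not reach $y$ in $V^y$ is at most $CN^2p^2e^{-cr}$. We discard these pairs.

For the others, choose a chain as a function of $\hat V^y$, and stop it at its first vertex $u_k$ within $2r$ of $y$. It stays at distance at least $2r-\ell_0$ from $y$. The wells of $V$ and $V^y$ differ only in $B_{2R}(y)$, so the $u_i$ are remote for $V$ too. By (B1), the weight of the chain for $V$ is at least $N^{-\beta_*-o(1)}$.

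*Step 3: each link transmits its weight.*

Let $u,u'$ be consecutive vertices, joined by $\pi$. Use Lemma C.3 with $t=K^{-r/2}$. Remoteness gives $(E-J)\phi_u=e_u-b_u$, and likewise for $u'$. Therefore
$$G(u,u')=\phi_u(u')+\langle b_u,\phi_{u'}\rangle+\langle b_u,Gb_{u'}\rangle .$$
The middle term is nonnegative. For small $\kappa$, the tree $T$ contains the whole ball of radius $2\ell_0$. So (B1) and monotonicity in $E$ give $\phi_u(u')\ge N^{-o(1)}\Gamma(\pi)$.

For the last term, note that $\|b_u(E_M-\epsilon)\|_2\le e^{-c_2r}$, with $c_2$ independent of $\kappa$. Expanding $G_T$ in powers of $J_T+w$ gives, for $E\in I$,
$$b_u(E)=\sum_{n\ge0}\vartheta(E)^{n+1}b_{u,n},\qquad\vartheta(E)=\frac{E_M-\epsilon+w}{E+w}\le1-c\epsilon .$$
The vectors $b_{u,n}$ are nonnegative, independent of $E$, and sum to $b_u(E_M-\epsilon)$. Applying (A1) term by term,
$$\int_I|\langle b_u,Gb_{u'}\rangle|^{1/2}\,dE\le C\epsilon^{-2}e^{-c_2r}.$$
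For small $\kappa$ we also have $\Gamma(\pi)\ge g_w^{\ell_0}\ge e^{-c_2r/2}$. Thus, outside a set of energies of measure $e^{-cr}$,
$$|G(u,u';E)|\ge N^{-o(1)}\Gamma(\pi).$$

*Step 4: the two ends cost at most $e^{-Cr}$.*

Fix $E$, and condition only on $\hat V$ in $B_R(x)\cup B_R(y)$. Let $\varkappa_v$ bound the conditional density of $V_v$. We may take $C/\epsilon$ in these balls and $C$ elsewhere. If $P$ is multi-affine in $(V_v)_{v\in X}$ with top coefficient $P_0$, integrating one variable at a time gives
$$\mathbb E|P_0/P|^{1/2}\le\prod_{v\in X}C\varkappa_v.\tag{E1}$$

Take a geodesic from $x$ to any $u\in B_{2r}(x)$. Let $X$ be its outer boundary, $Y$ its union with $X$, and $X'$ the outer boundary of $Y$. These sets have $O(r)$ vertices, of which $O(R)$ lie in the conditioned balls. For any of their subsets, the right side of (E1) is at most $C^rN^{o(1)}$.

By Cramer's rule, $G(x,u)=P/Q$ with $Q=\det(E-J)$. Deleting $X$ isolates the geodesic. Hence the top coefficient of $P$ in the variables on $X$ is $\pm Q'$, where $Q'=\det(E-J_{Y^c})$. So (E1) bounds $\mathbb E|Q'/P|^{1/2}$.

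Let $G'$ be the block of $G_{Y^c}$ on $X'$. The Schur formula and Weyl's singular value inequalities give
$$|Q/Q'|\le C^r|\det(1+iG')|\le C^r\sum_{Z\subset X'}\left|\frac{\det(E-J_{Y^c\setminus Z})}{Q'}\right| .$$
The last step expands in principal minors and uses Jacobi's identity. Each numerator is the top coefficient of $Q'$ in the variables on $Z$, so (E1) also bounds $\mathbb E|Q/Q'|^{1/2}$.

Cauchy–Schwarz now gives $\mathbb E|G(x,u)|^{-1/4}\le C^rN^{o(1)}$. By a union bound, with conditional probability at least $1-e^{-r}$, we have $|G(x,u)|\ge e^{-Cr}$ for all $u\in B_{2r}(x)$. The same holds at $y$.

*Step 5: concatenation.*

The entry $G(x,z)$ is a ratio of affine functions of $V_u$, with derivative $-G(x,u)G(u,z)$. Its logarithmic derivative is a sum of at most two terms $\pm1/(V_u-v)$. Therefore
$$\mathbb P\big(|G(x,u)G(u,z)|>L\,|G(x,z)|\ \big|\ \hat V,\hat V^y\big)\le\frac C{\epsilon L}.$$
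The conditioning fixes the chain. Apply this at each $u_i$ with $L=N^{\xi/k_\xi}$. Together with Steps 2–4, it gives $|G(x,y)|\ge N^{-\beta_*-C\xi}$ outside the exceptional events.

By (T2), the entries of the block of $G$ on $\{x,y\}$ are at most $N^\xi$, except with conditional probability $N^{-c\xi}$. Hence $|\tau_{xy}|\ge\frac12N^{-2\xi}|G(x,y)|$.

Each exception in Steps 3–5, integrated over $I$, costs at most $p^2$ times a negative power of $N$. Summing over $x,y$ proves the proposition. ∎

### 2. Coupled wells cannot both hold an eigenvector at the same energy

Put $\Delta=(\beta-\beta_*)/2$. Choose $\xi$ so small that $C_1\xi<\Delta/2$ and $d^{6r}\le N^{\Delta/2}$. Then choose $0<a<\min(\Delta,c_1)/20$.

Suppose $n\ge MN^{-a}$ eigenvectors with eigenvalues in $I$ have a *peak*: a vertex $x_j\in\mathcal W_1$ with $|\psi_j(x_j)|\ge N^{-a}$. Split $I$ into equal intervals of length $\delta\asymp N^\Delta/M$. By Cauchy–Schwarz, at least $n^2\delta$ ordered pairs $(j,k)$ have their eigenvalues in the same interval.

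Discard the pairs with $\operatorname{dist}(x_j,x_k)\le5r$ or $|\psi_k(x_j)|>N^{-2a}/2$. Since $\sum_k\psi_k(x)^2=1$, this removes at most $d^{6r}N^{2a}+4N^{4a}=o(n\delta)$ pairs for each $j$. At least half the pairs remain.

For a remaining pair, the $2\times2$ matrix of values of $\psi_j,\psi_k$ at $x_j,x_k$ has norm at most one and determinant at least $N^{-2a}/2$ in modulus. Let $E$ be the centre of their interval. The block of $-\operatorname{Im}G(E+i\delta)$ on $\{x_j,x_k\}$ is then at least $N^{-4a}/(5\delta)$, so
$$\|F_{x_jx_k}(E+i\delta)\|\le5\delta N^{4a}.$$
By (T3) and polarisation, $\|F_{x_jx_k}\|\le\zeta:=C\delta N^{4a}$ on at least half of that interval.

Each pair of vertices serves as the peaks of at most $N^{4a}$ pairs $(j,k)$. Consequently
$$\mathcal N:=\sum_{\substack{x,y\in\mathcal W_1\\ \operatorname{dist}(x,y)>5r}}\int_I1\{\|F_{xy}(E)\|\le\zeta\}\,dE\ \ge\ cM^2\delta^2N^{-6a}.\tag{E2}$$

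On the other hand, $\|F_{xy}\|\le\zeta$ requires $|\tau_{xy}|\le\zeta\le N^{-\beta_*-C_1\xi}$. It also confines each of $V_x,V_y$ to an interval of length $2\zeta$. Average over these two variables given $\hat V$, and apply Proposition E.1:
$$\mathbb E\mathcal N\le(C\zeta/\epsilon)^2M^2N^{-c_1}=M^2\delta^2N^{8a-c_1+o(1)}.$$
So (E2) has probability at most $N^{14a-c_1+o(1)}\to0$.

At most $N^{2a+o(1)}$ eigenvectors reach the value $N^{-a}$ in modulus on $\mathcal W_0$. Thus, with high probability, all but $2MN^{-a}$ of $\psi_2,\dots,\psi_M$ are bounded by $N^{-a}$ on $\mathcal W$. For these, (C2) and Lemma C.4 give
$$\|\psi_j\|_\infty\le N^{o(1)}\big(d^{\ell}N^{-a}+e^{-c\ell}\big).$$
Take $\ell=\lfloor a\log N/(2\log d)\rfloor$ and decrease $a$. This proves part 2 of Result III.1. ∎
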